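# On p-norm Path Monotonicity in Multiple Kernel Learning with Coupled Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a kernel can be discarded permanently as the exponent $p$ of $l_p$-regularized Multiple Kernel Learning (MKL) is lowered to one. Jawanpuria, Varma and Nath (2014) showed that a weight below $e^{-1}$ keeps decaying, provided the objective splits into one scalar problem per kernel. They left coupled formulations open.

We prove a monotonicity theorem for every twice continuously differentiable convex objective. Its thresholds are explicit, and they reduce to the earlier ones in the absence of coupling. The effect of coupling is governed by a regression constant $\nu$ of the Hessian. For a small tolerance $\epsilon$, the selected sets are nested while $p-1$ lies between order $\epsilon^{1/\nu}$ and order $\ln\ln(1/\epsilon)/\ln(1/\epsilon)$. For quadratic or strongly convex objectives, a weight discarded in this window never again exceeds $\epsilon+O(\epsilon^{1/\nu}\ln(1/\epsilon))$. No weak-correlation assumption is needed.

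For every positive definite quadratic with $\nu>0$, the upper end of the window is asymptotically exact. The lower end and the rebound are optimal up to logarithmic factors.

## 1. Introduction

In $l_p$-MKL, each feature is given a base kernel $K_i$ and a weight $\eta_i(p)\ge0$. The feature is selected when its weight exceeds a tolerance $\epsilon$. We call the path *$\epsilon$-nested* on an interval $I$ if, for every $i$ and all $p<p'$ in $I$,

$$\eta_i(p')\le\epsilon\ \Longrightarrow\ \eta_i(p)\le\epsilon. \tag{1}$$

This property allows a path following algorithm to shrink its problem as it proceeds.

Jawanpuria et al. (2014) conjectured (1) and proved it for Kernel Target Alignment (KTA) with a decomposable Bregman regularizer. Their Theorem 2 says that, as $p$ falls from $p'$, weights below $e^{-1}$ decay and weights above $e^{-1/p'}$ grow. Their Theorem 3 says the same for the square loss with orthogonal rank one kernels. In both cases the weights do not interact. For interacting kernels they gave a counterexample at $\epsilon=0$. They also reported that simulations support (1) at small positive tolerances, and left the analysis of this as an open question.

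Interaction creates a real difficulty. A decaying kernel passes its load to the kernels correlated with it, and the force driving this decay is unbounded as $p\to1$. We show that the transferred force is nevertheless at most $\nu\ln(1/(p-1))+O(1)$, with a remainder that depends only logarithmically on the number of kernels.

The paper makes three contributions:

- **(a)** Decay and growth thresholds for all smooth convex formulations, containing both earlier monotonicity theorems (Theorem 2).
- **(b)** A window of exponents on which (1) holds under arbitrarily strong coupling, a bound on later rebounds, and a guarantee for permanent elimination (Theorem 3 and Lemma 3).
- **(c)** Matching counterexamples for each positive definite Gram matrix with $\nu>0$ (Theorem 4). In particular, consider the square loss with rank one kernels built from linearly independent vectors, and any $0<\epsilon<e^{-1}$. Then (1) holds on the whole path for all responses if and only if the kernels are orthogonal.

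## 2. Related Work

The $l_p$-MKL framework is developed by Kloft et al. (2011), and centered alignment by Cortes et al. (2012). The closest work to ours is Jawanpuria et al. (2014). From it we take the conjecture, the elimination algorithm, and the idea of reading monotonicity from the differentiated optimality condition. Griffin (2022) studies nested scalar thresholding rules and pathwise algorithms for power penalties. We know of no earlier monotonicity theorem in $p$ for general coupled kernels.

Paths in the regularization coefficient are better understood. Lasso supports are nested under the positive cone condition (Efron et al., 2004), and when the inverse Gram matrix is diagonally dominant (Duan et al., 2011). In general the path can have exponentially many pieces (Mairal & Yu, 2012). Our constant $\nu$ is a worst case, over supports, of the quantity in the exact recovery and irrepresentable conditions (Tropp, 2004; Zhao & Yu, 2006). Those conditions require it to be below one. Here it can take any value, and it appears as an exponent.

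We also use the fact that a ridge solution is a determinant-weighted average of subset solutions. This is a known tool (Ben-Tal & Teboulle, 1990; Mutný et al., 2020), and we include a proof of the version we need.

## 3. Coupled $l_p$-MKL Formulations

Fix $\lambda>0$ and $r$ kernels, and write $\delta=p-1>0$. We treat two types of problem, indexed by $k\in\{1,2\}$:

$$k=1:\qquad \min_{\eta\ge0}\ R(\eta)+\lambda\sum_i\eta_i^p, \tag{2}$$

$$k=2:\qquad \min_{\eta\ge0,\ w\in\mathbb R^r}\ R(w)+\sum_i\frac{w_i^2}{2\eta_i}+\lambda\sum_i\eta_i^p. \tag{3}$$

In (2) we put $w=\eta$. In (3), $\eta_i=0$ forces $w_i=0$ and contributes nothing. The function $R$ is convex on the feasible set and $C^2$ on a neighbourhood of it.

Type 1 includes the following formulations.

- KTA with any smooth Bregman regularizer, decomposable or not.
- The $l_p$-regularized form of centered alignment. Here $R(\eta)=\frac12\eta^\top M\eta-b^\top\eta$, with $M_{ij}=\langle K_i,K_j\rangle$ and $b_i=y^\top K_iy$.
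- Square loss MKL with kernels of any rank. Here $R(\eta)=\frac12y^\top(\sum_i\eta_iK_i+I/(2\lambda_1))^{-1}y$.

Type 2 is MKL with rank one kernels $K_i=x_ix_i^\top$ and a smooth convex loss of $Xw$, where $X=[x_1,\dots,x_r]$. The choice $R(w)=\lambda_1\|y-Xw\|^2$ gives problem (7) of Jawanpuria et al. (2014) for these kernels.

Minimizing (3) over $\eta$ gives $w_i^2=2\lambda p\,\eta_i^{p+1}$. Both types therefore read $\min_w R(w)+\sum_i\phi_p(w_i)$. For $k=1$, $\phi_p(w_i)=\lambda\eta_i^p$. For $k=2$, $\phi_p(w_i)=\lambda(p+1)\eta_i^p$, which is a positive multiple of $|w_i|^{2p/(p+1)}$.

Let $\theta_i$ be the derivative of $\phi_p$ at $w_i$. With $s_i=\operatorname{sign}w_i$ and $t=(k\lambda p)^{1/k}$,

$$\theta_i=s_i\,t\,\eta_i^{\delta/k},\qquad |w_i|=\eta_i|\theta_i|^{k-1}. \tag{4}$$

**Coupling constants.** Let $H\succeq0$. For an index $i$ and a set $T\not\ni i$ with $H_{TT}$ invertible, put

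$$\beta^T=H_{TT}^{-1}H_{Ti},\qquad \gamma_T=H_{ii}-H_{iT}\beta^T\in[0,H_{ii}].$$

The empty set is allowed, and $\beta^T$ is extended by zero outside $T$. Write $x_\pm=\max(\pm x,0)$, and define

$$\nu_\pm(H)=\max_{i,T}\sum_j(\beta^T_j)_\pm\quad(k=1),\qquad \nu_+(H)=\nu_-(H)=\max_{i,T}\|\beta^T\|_1\quad(k=2).$$

These constants are finite for every $H$, including singular ones, and they vanish for diagonal $H$. Two examples with unit diagonal indicate their size. If the absolute off-diagonal row sums are at most $\sigma<1$, a Neumann series gives $\nu_\pm\le\sigma/(1-\sigma)$. If all off-diagonal entries equal $\rho\in[0,1)$, then $\nu_+=(r-1)\rho/(1+(r-2)\rho)<1$.

## 4. Monotonicity of the Coupled Kernel Selection Path

A dot denotes $d/dp$, so $\dot\eta_i>0$ means that the weight decays as $p$ is lowered. We first establish regularity, including at points where the support changes.

**Theorem 1.** *The solution $w(p)$ is unique. It is $C^1$ on $1<p<2$ for $k=1$, and on $p>1$ for $k=2$. There, $w_j=0$ implies $\dot w_j=0$. For $k=1$ it is also $C^1$ near any $p>1$ at which all weights are positive, and this needs $R$ to be $C^2$ only near $w(p)$.*

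*Proof.* The penalty is strictly convex and superlinear, and $R$ has an affine minorant. This gives existence and uniqueness. Optimality is equivalent to $w_j=\Psi_p(-\partial_jR(w))$ for all $j$, where

$$\Psi_p(z)=\Big(\frac{z_+}{\lambda p}\Big)^{1/\delta}\quad(k=1),\qquad \Psi_p(z)=z\Big(\frac{z^2}{2\lambda p}\Big)^{1/\delta}\quad(k=2).$$

In the stated ranges, $\Psi$ is $C^1$ in $(z,p)$, and both partial derivatives vanish wherever $\Psi$ does. The Jacobian of the system in $w$ is $I+\operatorname{diag}(\partial_z\Psi)\nabla^2R$. It is invertible, because a product of two positive semidefinite matrices has non-negative eigenvalues. The implicit function theorem now gives the claims. For the last one, note that $\Psi$ is smooth on $z>0$ for all $p>1$. ∎

The rest of the argument is expressed through the function

$$h_p(x)=x^{\delta/k}\ln\frac{e^{-1/p}}{x},\qquad h_p(0)=0.$$

We abbreviate $h_j=h_p(\eta_j)$. We also put $\omega=\lambda p\delta$ for $k=1$, and $\omega=\delta/(p+1)$ for $k=2$. Our main result is the following.

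**Theorem 2.** *Let $p$ be as in Theorem 1, and let $H=\nabla^2R(w(p))$ and $\nu_\pm=\nu_\pm(H)$. Put*

$$\Lambda=\ln\Big(1+\frac{r\max_jH_{jj}}{\omega}\Big),\qquad B=\max_j\,(h_j)_-.$$

*Then, for every kernel with $\eta_i>0$:*

1. *$\dot\eta_i>0$ whenever $h_p(\eta_i)>\nu_+\Lambda+\nu_-B$;*
2. *$\dot\eta_i<0$ whenever $h_p(\eta_i)<-(\nu_-\Lambda+\nu_+B)$.*

For diagonal $H$, the two conditions become $\eta_i<e^{-1/p}$ and $\eta_i>e^{-1/p}$. Since $e^{-1/p}$ decreases to $e^{-1}$ as $p\downarrow1$, we recover both monotonicity theorems of Jawanpuria et al. (2014). Their Theorem 2, for a $C^2$ generator, is the case $k=1$ applied to each coordinate. Their Theorem 3 is the case $k=2$.

The proof uses two lemmas. Let $S$ be the support of $w$, fix $i\in S$, and let $A=S\setminus\{i\}$. Put $n=k+(k-1)\delta$. For $j\in S$ define

$$d_j=\frac{\delta\theta_j}{nw_j}=\begin{cases}\omega\,\eta_j^{\delta-1},&k=1,\\ \omega/\eta_j,&k=2.\end{cases}$$

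In both cases,

$$d_j\ge\omega\,\eta_j^{\delta/k-1}\qquad\text{when }\eta_j\le1. \tag{5}$$

With $D=\operatorname{diag}(d_j)$, set

$$\beta=(H_{AA}+D_{AA})^{-1}H_{Ai},\qquad \gamma=H_{ii}-H_{iA}\beta\in[0,H_{ii}].$$

**Lemma 1.** *We have*

$$N\dot\eta_i=\Gamma h_i-Z,\qquad Z=\sum_{j\in A}s_is_j\beta_jh_j, \tag{6}$$

*where $N=n^2(\gamma+d_i)|\theta_i|^{k-1}/(kt)>0$. Here $\Gamma=1$ for $k=1$, and $\Gamma=(p+1)(1+\gamma\eta_i)/2\ge1$ for $k=2$.*

*Proof.* Let $v_j=-1/p-\ln\eta_j$, so that $\theta_jv_j=ts_jh_j$. Logarithmic differentiation of (4) gives

$$k\frac{\dot\theta_j}{\theta_j}=\delta\frac{\dot\eta_j}{\eta_j}-v_j,\qquad n\frac{\dot\eta_j}{\eta_j}=k\frac{\dot w_j}{w_j}+(k-1)v_j. \tag{7}$$

Eliminating $\dot\eta_j$ yields $\dot\theta_j=d_j\dot w_j-ts_jh_j/n$.

Now differentiate $\partial_jR(w)+\theta_j=0$ for $j\in S$. Since $\dot w$ vanishes off $S$,

$$(H_{SS}+D)\dot w_S=\frac tn\,(s_jh_j)_{j\in S}.$$

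Eliminating $\dot w_A$ gives $n(\gamma+d_i)s_i\dot w_i=t(h_i-Z)$.

Finally, multiply the second identity of (7), at $j=i$, by $n(\gamma+d_i)|w_i|/(kt)$. The left side becomes $N\dot\eta_i$, and the first term on the right becomes $h_i-Z$. The remaining term is zero for $k=1$. For $k=2$ it equals $(n\gamma\eta_i+\delta)h_i/2=(\Gamma-1)h_i$. ∎

The values $h_j$ can be as large as order $1/\delta$. Such values, however, belong to very small weights, whose $d_j$ is large. The averaging identity mentioned in Section 2 lets us exploit this.

**Lemma 2.** *Draw $T\subseteq A$ with probability proportional to $\det(H_{TT})\prod_{j\in A\setminus T}d_j$. Then*

$$\beta=\mathbb E\beta^T,\qquad \gamma=\mathbb E\gamma_T,\qquad \Pr(j\in T)\le H_{jj}/d_j.$$

*Proof.* By multilinearity, the unnormalized probabilities sum to $\det(H_{AA}+D_{AA})$. Expand the numerator of Cramer's rule for $\beta_j$ in the same way. Each $T\ni j$ contributes $\prod_{l\in A\setminus T}d_l$ times the determinant of $H_{TT}$ with column $j$ replaced by $H_{Ti}$.

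If $H_{TT}$ is invertible, that determinant is $\det(H_{TT})\beta_j^T$. Otherwise it is zero, since $H\succeq0$ puts $H_{Ti}$ in the range of $H_{TT}$. This proves the first identity, and the second follows by linearity.

For $T\ni j$, Fischer's inequality gives $\det H_{TT}\le H_{jj}\det H_{T\setminus j,T\setminus j}$. Hence $\Pr(T)\le(H_{jj}/d_j)\Pr(T\setminus j)$. Summing over these $T$ proves the last claim. ∎

*Proof of Theorem 2.* Let $m_T=\max_{j\in T}(h_j)_+$, with $m_\emptyset=0$. For each $T$ of positive probability,

$$-\nu_-m_T-\nu_+B\ \le\ \sum_{j\in T}s_is_j\beta_j^Th_j\ \le\ \nu_+m_T+\nu_-B.$$

We claim that $\mathbb Em_T\le\Lambda$. For any $0<\tau\le1$, the definition of $h_p$ gives

$$m_T\le\ln\frac1\tau+\sum_{j\in T:\ \eta_j<\tau}\eta_j^{\delta/k}\ln\frac{\tau}{\eta_j}.$$

Put $z=r\max_jH_{jj}/\omega$. By Lemma 2, (5) and the inequality $x\ln(\tau/x)\le\tau/e$,

$$\mathbb Em_T\le\ln\frac1\tau+\frac{z\tau}{e}.$$

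If $z\ge e$, the choice $\tau=e/z$ gives $\ln z$. If $z<e$, the choice $\tau=1$ gives $z/e$, which is at most $\ln(1+z)$ by concavity. This proves the claim. Taking expectations,

$$-\nu_-\Lambda-\nu_+B\ \le\ Z\ \le\ \nu_+\Lambda+\nu_-B. \tag{8}$$

Both assertions now follow from (6), because $N>0$ and $\Gamma\ge1$. ∎

We next pass from derivatives to the conjecture (1). Assume that there are constants $\nu,\mu,\kappa$ and $U\ge1$ such that, along the path for $1<p<2$,

$$\nu_+(H)\le\nu,\qquad \nu_-(H)\le\mu,\qquad H_{jj}\le\kappa,\qquad \eta_j\le U. \tag{9}$$

This is a boundedness assumption, and none of the constants has to be small. If $R$ is bounded below, comparison with $w=0$ gives $\lambda\eta_j^p\le R(0)-\inf R$, which supplies $U$. If $R$ is also quadratic with Hessian $M$, then (9) holds with $\nu=\nu_+(M)$ and $\mu=\nu_-(M)$. If instead its Hessian is everywhere positive definite, (9) holds by compactness.

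Let $\omega_0=\lambda$ for $k=1$ and $\omega_0=1/3$ for $k=2$, so that $\omega\ge\omega_0\delta$. Put

$$C_1=1+\frac{r\kappa}{\omega_0},\qquad B_0=U(1+\ln U),\qquad \ell=\ln\frac1\epsilon,$$

$$\delta_{\rm lo}=C_1e^{(3+\mu B_0)/\nu}\,\epsilon^{1/\nu},\qquad \delta_{\rm hi}=\frac{k(\ln\ell-2\ln\ln\ell)}{\ell}.$$

When $\nu=0$, read $\epsilon^{1/\nu}$, $\delta_{\rm lo}$ and the lower endpoint in (a) below as zero.

**Theorem 3.** *Assume (9).*

*(a) Let $0<\epsilon<e^{-1}$ and $q=\epsilon^{1/k}(\ell-1)$. If $q>\mu B_0$, the path is $\epsilon$-nested on*

$$C_1e^{-(q-\mu B_0)/\nu}<p-1<1.$$

*(b) For all sufficiently small $\epsilon$, the path is $\epsilon$-nested on $\delta_{\rm lo}\le p-1\le\delta_{\rm hi}$.*

*(c) Suppose also that either $H\succeq\gamma_0I$ along the path for some $\gamma_0>0$, or $R(w)=\frac12w^\top Mw-b^\top w+\text{const}$ with $b$ in the range of $M$. For all sufficiently small $\epsilon$ and all $1<p\le p'\le1+\delta_{\rm hi}$,*

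$$\eta_i(p')\le\epsilon\ \Longrightarrow\ \eta_i(p)\le\epsilon+C\epsilon^{1/\nu}\ell.$$

*The constant $C$ and the required smallness of $\epsilon$ depend only on $r,\lambda,\nu,\mu,\kappa,U$ and, in (c), on $\gamma_0$ or $M$.*

Part (a) says that, under weak coupling, the conjecture holds on all of $(1,2)$ except an interval exponentially small in $1/\nu$. A fixed grid of exponents misses that interval once $\nu$ is small. Parts (b) and (c) allow coupling of any strength. The range condition in (c) is automatic for centered alignment and for the rank one square loss, even with more kernels than samples.

*Proof.* By (9), $\Lambda\le\ln(C_1/\delta)$ and $B\le B_0$. Suppose that

$$h_p(\epsilon)>\nu\ln(C_1/\delta)+\mu B_0 \tag{10}$$

holds throughout an interval. Then the path is $\epsilon$-nested on it. Indeed, if $\eta_i(p)>\epsilon\ge\eta_i(p')$ with $p<p'$, then $\dot\eta_i\le0$ at the first exponent after $p$ where $\eta_i=\epsilon$. This contradicts Theorem 2.

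For (a), we have $h_p(\epsilon)\ge q$ when $p<2$, so (10) holds on the stated interval.

For (b), we use $h_p(\epsilon)\ge e^{-\delta\ell/k}(\ell-1)$ in two cases.

*Case 1: $\delta_{\rm lo}\le\delta\le\ell^{-2}$.* The left side of (10) exceeds $\ell-2$. The right side is at most $\ell-3$, by the choice of $\delta_{\rm lo}$ or, if $\nu=0$, because $\epsilon$ is small.

*Case 2: $\ell^{-2}\le\delta\le\delta_{\rm hi}$.* The left side is at least $(\ln\ell)^2/2$, and the right side is at most $2\nu\ln\ell+O(1)$.

For (c), part (b) lets us assume $\nu>0$ and $p'-1\le\delta_{\rm lo}$. From here on, $c$ and $C$ denote positive constants that may change between lines. Write $L=\ln(1/\delta)$. Consider any point with $\delta\le\delta_{\rm lo}$ and $\epsilon\le\eta_i\le1/\ell$. For small $\epsilon$ we have $h_i>0$ and $\eta_i^\delta\ge e^{-1}$, and therefore

$$N\ge c(\gamma+d_i),\qquad d_i\ge c\delta\ell,\qquad -N\dot\eta_i\le Z-h_i. \tag{11}$$

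We claim that

$$-\dot\eta_i\le C\,(L+L^2/\ell). \tag{12}$$

If $H\succeq\gamma_0I$, then $\gamma\ge\gamma_0$, and (12) follows from (8) and (11). The quadratic case, where $M$ may be singular, is proved in Appendix A.

The integral of the right side of (12) over $0<\delta\le\delta_{\rm lo}$ is at most $C\epsilon^{1/\nu}\ell$. This bounds the gain of $\eta_i$, as $p$ falls, over any interval on which $\epsilon\le\eta_i\le1/\ell$. For small $\epsilon$ the bound is less than $1/\ell-\epsilon$. The weight therefore never reaches $1/\ell$, and (c) follows. ∎

## 5. Path Following with Permanent Elimination

The algorithm of Jawanpuria et al. (2014) can be run on a coupled problem. At each exponent of a decreasing grid, solve the problem restricted to the active kernels. Then permanently remove those with weight at most $\epsilon$. A removal now changes the remaining weights, but the error guarantee survives.

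**Lemma 3.** *Let $R$ be quadratic as in Theorem 3(c), let $\epsilon$ be sufficiently small, and start at $p_0\le1+\delta_{\rm hi}$. At every grid point $p$, the algorithm's objective exceeds the unrestricted optimum by at most*

$$r\Big(\tfrac12\|M\|_2W^2+\lambda(p-1)\bar\epsilon^{\,p}\Big).$$

*Here $\bar\epsilon=\epsilon$ if $\delta\ge\delta_{\rm lo}$, and $\bar\epsilon=\epsilon+C\epsilon^{1/\nu}\ell$ otherwise. Also $W^2=\bar\epsilon^{\,2}$ for $k=1$, and $W^2=2\lambda p\,\bar\epsilon^{\,p+1}$ for $k=2$.*

*Proof.* Every restricted problem satisfies (9) with common constants. It also satisfies the range condition, as one sees by writing $M=G^\top G$ and $b=G^\top u$.

Let $V_{\mathcal K}(p)$ be the optimal value restricted to a set $\mathcal K$. Suppose that $J$ was removed from $\mathcal K$ at some $p'\ge p$. Apply Theorem 3 to the problem on $\mathcal K$. Its solution at $p$ then has $\eta_j\le\bar\epsilon$ for $j\in J$. Setting these coordinates to zero, and using $w_j\partial_jR=-\theta_jw_j$, gives

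$$V_{\mathcal K\setminus J}(p)-V_{\mathcal K}(p)\le\sum_{j\in J}\Big(\tfrac12\|M\|_2w_j^2+\theta_jw_j-\phi_p(w_j)\Big).$$

For both types, $\theta_jw_j-\phi_p(w_j)=\lambda(p-1)\eta_j^p$. Now sum over all removals. The left sides telescope, and each kernel is removed at most once. ∎

The same proof applies, with $\bar\epsilon=\epsilon$, to any grid inside the interval of Theorem 3(a). For $k=1$ and $M=2\lambda_1I$, the bound is that of Lemma 1 in Jawanpuria et al. (2014).

## 6. Optimality of the Bounds

Fix any $M\succ0$ with $\nu=\nu_+(M)>0$, and let $R(w)=\frac12w^\top Mw-b^\top w$. Call an exponent $p$ *bad for $\epsilon$* if there are $b$ and $i$ with $\eta_i(p)=\epsilon$ and $\dot\eta_i(p)<0$. For that $b$, (1) fails immediately below $p$.

**Theorem 4.** *There is $c>0$, depending only on $M$ and $\lambda$, such that the following hold.*

*(a) For every $\epsilon>0$, all $p$ sufficiently close to one are bad. Moreover, $b$ can be chosen so that the number of selected kernels increases as the exponent falls through $p$.*

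*(b) For all sufficiently small $\epsilon$, $p$ is bad whenever*

$$0<p-1\le\frac{c\,\epsilon^{1/\nu}}{\ell}\qquad\text{or}\qquad\frac{k(\ln\ell+\ln\ln\ell)}{\ell}\le p-1<1.$$

*(c) For all sufficiently small $\epsilon$, there are $b$, $i$ and $p'\le1+\delta_{\rm hi}$ with*

$$\eta_i(p')=\epsilon,\qquad \lim_{p\downarrow1}\eta_i(p)\ge\epsilon+c\,\epsilon^{1/\nu}/\ell.$$

*The examples in (b) and (c) satisfy (9) with $U$ independent of $\epsilon$.*

*Proof.* We can prescribe the weights at one exponent, and for $k=2$ also the signs. To do so, define $w$ and $\theta$ by (4) and take $b=Mw+\theta$. In (b) and (c) the prescribed weights will be at most one, so $b$ is bounded. Every solution on the path has $\|w\|_2\le2\|b\|_2/\lambda_{\min}(M)$, which gives a uniform $U$.

*Step 1: two positive weights.* There are $i\ne j$ and admissible signs with $s_is_jM_{ij}>0$. For $k=2$ this holds because $M$ is not diagonal. For $k=1$, suppose that all off-diagonal entries were non-positive. Then every $M_{TT}^{-1}$ would be entrywise non-negative, forcing $\nu_+=0$.

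Take support $\{i,j\}$ and $\eta_i=\epsilon$. Then

$$Z=\frac{|M_{ij}|\,h_j}{M_{jj}+d_j}.$$

For (a), put $\eta_j=\sqrt\delta$ and let $\delta\to0$. Then $d_j\to0$ and $h_j\to\infty$, while $\Gamma h_i$ stays bounded. By (6), $\dot\eta_i<0$ for small $\delta$. All other weights are then strictly below $\epsilon$, so the number of selected kernels rises from zero to one.

For the second range in (b), put $\eta_j=e^{-2}$. Then $h_j\ge e^{-2}$ and $d_j=O(1)$, so $Z$ is bounded below by a positive constant. On the other hand, $\Gamma h_i\le C\ell e^{-\delta\ell/k}\le C/\ln\ell$. Hence $\dot\eta_i<0$ for small $\epsilon$.

*Step 2: the first range in (b).* Choose $i$ and $T$ attaining $\nu$. Set $s_i=1$. For $k=2$, choose the other signs so that $s_j\beta_j^T\ge0$. The numbers $a_j=s_j\beta_j^T$ then satisfy $\sum_j(a_j)_+=\nu$.

Let $\xi\in(0,1)$ and $Q\ge1$ be constants to be fixed, and put $\tau=\xi\epsilon^{1/\nu}$. Take any $\delta\le\tau/(Q\ell)$. On $S=T\cup\{i\}$ prescribe

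$$\eta_i=\epsilon,\qquad \eta_j=\tau\ \text{ if }a_j>0,\qquad \eta_j=1\ \text{ if }a_j\le0,$$

and set the other weights to zero. The $O(\cdot)$ constants below are independent of $\xi$ and $Q$, provided $\epsilon$ is small in terms of them.

On $S$ we have $\ln(1/\eta_j)=O(\ell)$, and $\delta\ell^2\to0$. Hence $h_j=\ln(1/\eta_j)+O(1)$. For $j\in T$ we have $d_j=O(1/\ell)$, so $\beta=\beta^T+O(1/\ell)$. Also $\Gamma=1+O(\delta+\epsilon)$. Equation (6) now gives

$$N\dot\eta_i=\ell-\nu\ln(1/\tau)+O(1)=-\nu\ln(1/\xi)+O(1).$$

This is negative when $\xi$ is a small enough constant, which completes (b).

*Step 3: the rebound.* Use the construction of Step 2 at $p'=1+\delta$, with $\delta=\tau/(Q\ell)$. Let $t_1=(k\lambda)^{1/k}$. As $p\downarrow1$, $\phi_p$ converges to $t_1|\cdot|$ uniformly on bounded sets. Thus $w(p)$ converges to the unique minimizer $\bar w$ of $R(w)+t_1\|w\|_1$ over the feasible set, and $\eta_i(p)\to|\bar w_i|/t_1^{k-1}$.

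Let $w$ and $\theta$ denote the values at $p'$. For $j\in S$, (4) gives

$$g_j:=\theta_j-t_1s_j=-\frac{s_jt_1\delta}{k}\Big(\ln\frac1{\eta_j}+O(1)\Big).$$

Put $\Delta=M_{SS}^{-1}g$, extended by zero. Then $\|\Delta\|_\infty=O(\delta\ell)=O(\tau/Q)$. Block elimination gives, for small enough $\xi$,

$$\Delta_i=\frac{g_i-\sum_{j\in T}\beta_j^Tg_j}{\gamma_T}=\frac{t_1\delta}{k\gamma_T}\big(\nu\ln(1/\xi)+O(1)\big)\ge c\delta.$$

For $j\in T$, $|w_j|$ is at least a fixed multiple of $\tau$. A large constant $Q$ therefore ensures that $w+\Delta$ has signs $s$ on $S$. The vector $b-M(w+\Delta)$ equals $t_1s$ on $S$. Off $S$ it is $O(\delta\ell)$, and so below $t_1$ in absolute value. These are the optimality conditions at $p=1$, so $\bar w=w+\Delta$.

Since $\epsilon\ell\to0$, we conclude that

$$\lim_{p\downarrow1}\eta_i(p)=\epsilon+O(\epsilon\delta\ell)+\Delta_i/t_1^{k-1}\ge\epsilon+c\delta.$$

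As $\delta=(\xi/Q)\,\epsilon^{1/\nu}/\ell$, this proves (c). ∎

The linear terms used above occur in the learning problems of Section 3.

- For the rank one square loss, $b=2\lambda_1X^\top y$. When $X$ has full column rank, this takes every value as the real response $y$ varies.
- For KTA with a quadratic Bregman regularizer, every $b$ is obtained by moving the centre of the divergence in $\mathbb R^r$.
- For centered alignment, $M$ is entrywise non-negative, so our vectors satisfy $b\ge0$. If the ranges of the $K_i$ are linearly independent subspaces, every such $b$ equals $(y^\top K_iy)_i$ for some real $y$.

## 7. Conclusions

Monotone decay of kernel weights does not require a separable objective. Under coupling, the selected sets are nested on a window that runs from $p-1=\epsilon^{1/\nu+o(1)}$ to $p-1=(k+o(1))\ln\ln(1/\epsilon)/\ln(1/\epsilon)$. Below the window, a discarded weight overshoots the tolerance by at most $\epsilon^{1/\nu+o(1)}$. For each positive definite quadratic with $\nu>0$, all three quantities are exact in the worst case over the linear term. This answers the open question of Jawanpuria et al. (2014) for those formulations.

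We have not determined the logarithmic factors, and our lower bounds assume a nonsingular quadratic. Non-smooth objectives, such as the hinge loss, are not covered.

## A. Analysis of Singular Gram Matrices

We prove (12) when $H=M$ and $b$ lies in the range of $M$. Recall that $\nu>0$, $\delta\le\delta_{\rm lo}$ and $\epsilon\le\eta_i\le1/\ell$. For small $\epsilon$, this implies $\delta\le1/2$ and $\ell\le CL$. By Lemma 2,

$$h_i-Z=\mathbb EY_T,\qquad Y_T=h_i-\sum_{j\in T}s_is_j\beta_j^Th_j.$$

We split the sets $T$ into three cases.

*Case 1: some $j\in T$ has $\eta_j<\delta^6$.* For such $j$, (5) gives $d_j\ge\omega_0\delta^{-2}$. By Lemma 2, this case has probability at most $C\delta^2$. Since $|h_p|\le C/\delta$ on $[0,U]$, it contributes at most $C\delta$ to $\mathbb E|Y_T|$.

In the other two cases, every $j\in T$ has $\eta_j\ge\delta^6$. Hence $|v_j|\le CL$ on $T\cup\{i\}$, with $v_j$ as in Lemma 1.

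*Case 2: $\gamma_T>0$.* The matrix $M$ gives rise to finitely many values $\gamma_T$, so the positive ones are bounded away from zero. Thus $|Y_T|\le CL\gamma_T$.

*Case 3: $\gamma_T=0$.* The vector $z=e_i-\beta^T$ satisfies $z^\top Mz=0$. Hence $Mz=0$ and $z^\top b=0$. Since $z$ is supported in $S$, where $\theta=b-Mw$, we get $z^\top\theta=0$.

For $j\in T\cup\{i\}$, put $\alpha_j=s_is_jz_j$ and $\chi_j=\delta v_j/k=O(\delta L)$. By (4), the identity $z^\top\theta=0$ reads

$$\sum_j\alpha_je^{-\chi_j}=0.$$

It follows that $\sum_j\alpha_j=O(\delta L)$. This sum takes only finitely many values as $i$, $T$ and the signs vary. It is therefore zero once $\epsilon$ is small. Using both identities,

$$Y_T=\frac{k\,e^{-\delta/(kp)}}{\delta}\sum_j\alpha_j\chi_je^{-\chi_j}=\frac{k\,e^{-\delta/(kp)}}{\delta}\sum_j\alpha_j\big((1+\chi_j)e^{-\chi_j}-1\big)=O(\delta L^2),$$

because $(1+\chi)e^{-\chi}-1=O(\chi^2)$.

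Together with $\mathbb E\gamma_T=\gamma$, the three cases give $|h_i-Z|\le C(\gamma L+\delta L^2)$. By (11),

$$-\dot\eta_i\le C\,\frac{\gamma L+\delta L^2}{\gamma+d_i}\le C\Big(L+\frac{L^2}{\ell}\Big),$$

which is (12). ∎
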